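# A Sharp Oracle Inequality for Estimating Shapley Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values are usually estimated by evaluating a model on random subsets of its $d$ features. Chen et al. (2025) proved sample complexity bounds for a broad family of such estimators. Their bounds are governed by a variance parameter that depends on the sampling distribution, and the distribution minimizing it depends on the unknown model. We give an adaptive estimator that competes with the best distribution over subset sizes for every value function, with no boundedness or kurtosis assumption. If $s_h$ measures the residual of an additive fit on subsets of size $h$, then $O(m)$ evaluations give squared error

$$O\Big(\frac{\|s\|_1^2+\Lambda\|s\|_2^2\log(1/\delta)}{m}\Big),\qquad \Lambda=\log d+\log(em/d)\log\log d,$$

with probability $1-\delta$, as soon as $m\ge d+\log(1/\delta)$. Here $\|s\|_1^2$ is the variance parameter of the best distribution, and it carries no logarithmic factor and no dependence on $\delta$. The gain over the bounds of Chen et al. can be a factor of order $d$. We also show that, over a wide range of budgets, no algorithm improves a guarantee of this form by more than a constant factor.

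## 1 Introduction

Shapley values are a standard way to divide a model's prediction among its input features. Let $v:2^{[d]}\to\mathbb R$ be a value function, or game, where $v(S)$ is the output of the model when only the features in $S$ are present. The Shapley value of feature $j$ is

$$\phi_j^*=\sum_{S\subseteq[d]\setminus\{j\}}\frac{|S|!\,(d-|S|-1)!}{d!}\big(v(S\cup\{j\})-v(S)\big).\tag{1.1}$$

The sum has exponentially many terms, so model-agnostic methods sample. They typically draw a size $h\in[d-1]$ from a *size distribution* $\mathcal P=(p_h)$, and then a uniform subset of that size. A good $\mathcal P$ favors the sizes at which $v$ is far from additive. These sizes are not known in advance, and this paper determines the cost of not knowing them.

### 1.1 Fast Approximate Estimators

Write $\mathbb E_h$ and $\operatorname{Var}_h$ for the mean and variance over uniform subsets of size $h$. Let $\|\cdot\|$ be the Euclidean norm and $c_h=\sqrt{d/(h(d-h))}$. We call $s\in[0,\infty)^{d-1}$ a **profile** of $v$ if, for some $a\in\mathbb R^d$,

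$$c_h^2\operatorname{Var}_h\Big(v(S)-\sum_{j\in S}a_j\Big)\le s_h^2\qquad\text{for all }h\in[d-1].\tag{1.2}$$

Define $\gamma_{\mathcal P}(s)=\sum_h s_h^2/p_h$.

**Fixed Sampling Distributions.** Chen et al. [CSV+25] analyze a regression estimator, which covers KernelSHAP [LL17] and LeverageSHAP [MW25], and a matrix-vector estimator, which covers unbiased KernelSHAP [CL21]. For a size distribution $\mathcal P$, their main theorem gives error at most $\varepsilon$ with probability $1-\delta$ from

$$O\Big(\frac{\gamma_{\mathcal P}(s^{\rm R})}{\delta\varepsilon^2}+\eta\log\frac d\delta\Big)\qquad\text{and}\qquad O\Big(\frac{\gamma_{\mathcal P}(s^{\rm M})}{\delta\varepsilon^2}\Big)\tag{1.3}$$

samples respectively, where $\eta=\max_h1/p_h\ge d-1$. Both $s^{\rm R}$ and $s^{\rm M}$ are given by

$$s_h^2=c_h^2\,\mathbb E_h\Big(v(S)-v(\emptyset)-\sum_{j\in S}a_j\Big)^2.$$

The first uses $a=\phi^*+(\lambda-\alpha)\mathbf 1$ and the second uses $a=\lambda\mathbf 1$, where $\alpha=(v([d])-v(\emptyset))/d$ and $\lambda$ is a free parameter. Thus both are profiles. In the notation of [CSV+25], the two variance parameters are $\gamma(P_Ub_\lambda)$ and $\gamma(b_\lambda)$.

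Li, Yu and Low [LYL26] later obtained $O(d\varepsilon^{-2}\log(1/\delta))$ for bounded games. General active regression [CP19] needs $O(d+d\|s^{\rm R}\|^2/\varepsilon^2)$ evaluations at constant $\delta$. A complementary line of work shrinks the residual by fitting richer surrogates [WLM25, FBK+26].

**Adaptive Sampling Distributions.** By Cauchy–Schwarz, $\inf_{\mathcal P}\gamma_{\mathcal P}(s)=\|s\|_1^2$, which corresponds to the Neyman allocation $p_h\propto s_h$ [Ney34]. Chen et al. leave the design and analysis of adaptive estimators open.

The closest work is EASE, by Liu et al. [LLZT26]. It fits a surrogate and a sampling distribution in a pilot stage, guided by a first-order expansion of the mean squared error. Earlier adaptive Shapley estimators stratify marginal contributions [CGMT17, BC21]. In general stratified sampling, the Neyman allocation can be approached asymptotically [EJ10] or under tail assumptions [CM11]. The obstacle to a finite-sample guarantee for every game is that $s_h$ cannot be estimated, since it may be dominated by subsets that are never seen.

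### 1.2 Our Contribution

- **Oracle Inequality.** Theorem 2.1 replaces $\gamma_{\mathcal P}(s)/\delta$ in (1.3) by $\|s\|_1^2+\min\{\Lambda\|s\|^2,\gamma_{\mathcal P}(s)\}\log(1/\delta)$. It also replaces $\eta\log(d/\delta)$ by $d+\log(1/\delta)$.
- **Allocation Without Variance Estimates.** The main tool is an unbiased sampling step with random cutoffs. Its expected extra cost at each size is bounded by a constant times the Neyman allocation, although it never estimates a variance.
- **Matching Lower Bounds.** Theorem 2.2 shows that both terms are necessary, including the $\log\log d$ factor in $\Lambda$.

Section 2 gives the estimator and its guarantees, and Section 3 gives examples. Proofs are in the appendices.

## 2 An Adaptive Framework for Shapley Value Estimation

Throughout, $d\ge16$, $D=d-1$, $0<\delta\le1/5$, and $m\ge d$ is an integer. Logarithms are natural. Put

$$\bar h=\min\{h,d-h\},\qquad \ell_h=\log(d/\bar h),\qquad L=\log(em/d),\qquad \Lambda=\log d+L\log\log d.$$

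Let the columns of $Q\in\mathbb R^{d\times D}$ be an orthonormal basis of $\mathbf 1^\perp$. For $|S|=h\in[D]$, set $x_S=c_hQ^{\mathsf T}\mathbf 1_S$ and $y_S=c_hv(S)$. The matrix-vector formula of [CSV+25], grouped by size, reads

$$\phi^*=\alpha\mathbf 1+Q\theta^*,\qquad \theta^*=\sum_{h=1}^D\mathbb E_h[y_Sx_S].\tag{2.1}$$

Indeed, the coefficient of $v(S)$ in $Q\theta^*$ is $\binom dh^{-1}c_h^2(\mathbf 1_S-\frac hd\mathbf 1)$, which agrees with (1.1).

### 2.1 Sampling Scheme

Fix a preliminary estimate $\theta_0\in\mathbb R^D$. A **draw** at size $h$ takes independent uniform $h$-sets $S,S'$ and returns

$$x=x_S,\qquad w=y_S-y_{S'}-\langle x_S-x_{S'},\theta_0\rangle .$$

Let $q$ be the average of four size distributions: a user-chosen $\mathcal P$, the uniform distribution, and those proportional to $1/\bar h$ and to $1/(\bar h\ell_h)$. A **seed** is a size $h\sim q$ together with a draw at that size.

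To **refine** a seed at scale $t>0$, put $b=q_h/t$ and do the following, taking all draws at size $h$.

1. **Cutoffs.** For each $k\ge0$, let $w_{k,1},w_{k,2},\dots$ be an independent stream of draws. Set
$$T_k=\inf\{i\ge1:w_{k,i}^2>4^kb^2i\},\qquad A_k=4^kb^2T_k\in(0,\infty].$$
2. **Classes.** The class of a draw $(w,x)$ is the least $k$ with $w^2\le A_k$. Let $K$ be the class of the seed.
3. **Replication.** Take fresh draws until $2^K-1$ of them have class $K$. Return the average $Z$ of $wx/q_h$ over these draws and the seed.

The streams are generated only as needed. To decide whether $w^2\le A_k$, it suffices to read the first

$$\operatorname{cost}_k(w)=\#\{1\le i\le T_k:\ 4^kb^2i<w^2\}\tag{2.2}$$

entries of stream $k$, and a negative answer reveals $A_k$. Classifying the seed therefore reveals $A_0,\dots,A_{K-1}$. Each fresh draw in step 3 then needs only a comparison with $A_K$.

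Following up large observations while keeping an estimator unbiased is the idea behind adaptive cluster sampling [Tho90], and step 3 is inverse sampling [Hal45]. We have not seen the cutoffs of step 1 used for this purpose.

### 2.2 Randomized Estimator

The right scale is unknown, so we choose it by its observed cost. Let $C_0,C_1$ be large absolute integer constants, $R=\lceil C_1\log(1/\delta)\rceil$ and $n=\lceil m/R\rceil$.

A **block** consists of $n$ independent seeds. For every integer $j$, refine each seed at scale $2^j$, with new randomness for each seed and scale. Let $Y(j)$ be the mean of the $n$ results, and let $X(j)$ be the number of draws used beyond the seeds. The **reach** of the block is

$$J=\sup\Big\{j:\sum_{i\le j}X(i)\le1600n\Big\}.$$

If every seed has $|w|\le q_h2^{-j}$, then $X(j)=0$ and $Y(j)$ is the plain average of $wx/q_h$ over the seeds. Otherwise $X(j)\ge1$. By working through the scales in increasing order and stopping after $1600n$ extra draws, we obtain $J$ and every $Y(j)$ with $j\le J$. Moreover, $J=\infty$ exactly when all seeds have $w=0$, and then every $Y(j)$ is zero.

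The estimator has four steps.

1. **Warm Start.** Sample $C_0m$ independent pairs $(S,S')$. For each pair, pick $h$ uniformly from $\{h:\bar h\ge d/4\}$ and take independent uniform $h$-sets. Let $\theta_0$ minimize $\sum|y_S-y_{S'}-\langle x_S-x_{S'},\theta\rangle|$.
2. **Calibration.** Run $R$ blocks, and let $\hat J$ be the $\lceil R/8\rceil$-th smallest reach.
3. **Estimation.** Run $R$ new blocks. Block $i$ reports $\tilde Y_i=Y_i(\hat J)$ if $\hat J$ is finite and at most its reach. Otherwise it reports $\tilde Y_i=0$.
4. **Aggregation.** Return $\hat\phi=\alpha\mathbf 1+Q(\theta_0+\hat\mu)$, where $\hat\mu$ minimizes
$$z\mapsto\max_{I\subseteq[R],\,|I|\ge R/2}\operatorname{dist}\big(z,\operatorname{conv}\{\tilde Y_i:i\in I\}\big).$$

Step 1 is a linear program. Step 4 is a convex program involving $\delta^{-O(1)}$ polytopes, and is a version of the multivariate median of means [LM19].

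### 2.3 Theoretical Guarantees

**Theorem 2.1 (Oracle inequality).** *There is an absolute constant $C$ such that the following holds for every size distribution $\mathcal P$ and every $m\ge d+\log(1/\delta)$. The estimator always uses at most $Cm$ evaluations. For every game $v$ and every profile $s$ of $v$, with probability at least $1-\delta$,*

$$\|\hat\phi-\phi^*\|^2\le\frac Cm\Big(\|s\|_1^2+\min\{\Lambda\|s\|^2,\ \gamma_{\mathcal P}(s)\}\log\frac1\delta\Big).$$

The estimator is not given $s$, so the theorem applies to both $s^{\rm R}$ and $s^{\rm M}$. If the residual is spread over enough sizes that $\|s\|_1^2/\|s\|^2\ge\Lambda\log(1/\delta)$, the bound is $O(\inf_{\mathcal P}\gamma_{\mathcal P}(s)/m)$.

The bound is never larger than $O(\gamma_{\mathcal P}(s)\log(1/\delta)/m)$. Taking $\mathcal P$ to be the average of the kernel, leverage score and modified $\ell_2$ distributions improves all three regression bounds of [CSV+25] with one estimator.

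| Result | Evaluations for error $\varepsilon$, up to constants |
|---|---|
| [MW25] | $d\log(d/\delta)+d\lVert s\rVert^2/(\delta\varepsilon^2)$ |
| [CSV+25], regression | $\eta\log(d/\delta)+\gamma_{\mathcal P}(s)/(\delta\varepsilon^2)$ |
| [CP19], constant $\delta$ | $d+d\lVert s\rVert^2/\varepsilon^2$ |
| [LYL26] | $d\lVert v\rVert_\infty^2\log(1/\delta)/\varepsilon^2$ |
| Theorem 2.1 | $d+\log\frac1\delta+\big(\lVert s\rVert_1^2+\min\{\Lambda\lVert s\rVert^2,\gamma_{\mathcal P}(s)\}\log\frac1\delta\big)/\varepsilon^2$ |

**Table 1:** Comparison for $s=s^{\rm R}$. The factor $\Lambda$ depends logarithmically on the budget.

The next theorem shows that the first term is needed even when the profile is known, and that the second is the cost of not knowing it.

**Theorem 2.2 (Lower bounds).** *There are absolute constants $c>0$ and $d_0$ such that the following holds for every randomized, adaptive algorithm making at most $m\ge d$ evaluations.*

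*(a) Let $s$ be supported on sizes with $\binom dh\ge2dm$. On some game with profile $s$, the squared error is at least $c\|s\|_1^2/m$ with probability at least $4/5$.*

*Suppose further that $d\ge d_0$ and $d\log^4(d/\delta)\le m\le2^{\sqrt d/3}$.*

*(b) Suppose the algorithm returns $0$ on the zero game with probability at least $1/2$. On some game having a standard basis vector as a profile, the squared error is at least $c\Lambda\log(1/\delta)/m$ with probability greater than $\delta$.*

*(c) Let $A,B\ge0$. Suppose that, for every game and each of its profiles $s$, the squared error is at most $(A\|s\|_1^2+B\|s\|^2)/m$ with probability at least $1-\delta$. Then, for all $s$,*

$$A\|s\|_1^2+B\|s\|^2\ge c\big(\|s\|_1^2+\Lambda\|s\|^2\log(1/\delta)\big).$$

## 3 Examples

**Weighted Majority.** Take weights $\kappa_j\in[1,2]$. Let $v(S)=1$ if $S$ holds more than half of the total weight, and $v(S)=0$ otherwise. Hoeffding's inequality for sampling without replacement [Hoe63] gives $\operatorname{Var}_h(v)\le e^{-2(h-d/2)^2/d}$. Hence $s_h=c_he^{-(h-d/2)^2/d}$ is a profile, with $\|s\|_1=O(1)$ and $\|s\|^2=O(d^{-1/2})$. For constant $\delta$ and $m$ polynomial in $d$, Theorem 2.1 gives squared error $O(1/m)$.

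On the other hand, $s_h^{\rm R}$ and $s_h^{\rm M}$ are at least $c_h|\mathbb E_hv-\lambda h|$. Since $v=0$ for $h<d/3$ and $v=1$ for $h>2d/3$, this is $\Omega(d^{-1/2})$ for a constant fraction of the sizes, whatever $\lambda$ is. Both variance parameters in (1.3) are therefore $\Omega(d)$ for every $\mathcal P$.

Part of this gain comes from the centering in (1.2). Even for our profile, however, the three standard distributions give $\gamma_{\mathcal P}(s)=\Omega(\sqrt d)$.

**Bounded Games.** If $|v|\le1$, then $s_h=c_h$ is a profile, with $\|s\|_1^2=O(d)$ and $\|s\|^2=O(\log d)$. Choosing $p_h\propto c_h$ gives squared error

$$O\big((d+\min\{d,\Lambda\log d\}\log(1/\delta))/m\big).$$

The corresponding bound of [LYL26] is $O(d\log(1/\delta)/m)$.

## 4 Discussion

An adaptive estimator can match the best size distribution for an arbitrary game, up to a constant factor and an additive term whose order we have determined.

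**Limitations.** Theorem 2.1 concerns a new estimator and does not sharpen the analysis of KernelSHAP itself. Our benchmark is the class of size distributions. It contains every specific distribution studied in [CSV+25], although their theorem also allows distributions that distinguish subsets of equal size. The lower bounds are proved only in the stated ranges. The constants are large, and we report no experiments.

**Future Work.** It is open whether the constant in front of $\|s\|_1^2$ can be brought close to one with exactly $m$ evaluations. It would also be useful to combine refinement with richer surrogates.

## A Proofs of the Main Theoretical Results

### A.1 Notation and Imported Results

The letters $c,C$ denote positive absolute constants that may change between lines. We write $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$, and $\epsilon_i$ for independent uniform signs. Define

$$\beta_h=\min\{1,\ (1+L/\ell_h)/\bar h\}.$$

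For $1\le i\le\log_2d$, the sizes with $d2^{-i-1}<\bar h\le d2^{-i}$ contribute $\Theta(1)$ to $\sum1/\bar h$ and $\Theta(1/i)$ to $\sum1/(\bar h\ell_h)$. Hence

$$\sum_h\frac1{\bar h}=\Theta(\log d),\qquad\sum_h\frac1{\bar h\ell_h}=\Theta(\log\log d).\tag{A.1}$$

For large $d$, the same estimates hold for the sums over $\sqrt d\le h\le d/2$. By the definition of $q$,

$$\beta_h/q_h\le\min\{C\Lambda,\ 4/p_h,\ 4D\}.\tag{A.2}$$

**Imported Theorem A.1.**

*(i) (Kearns–Saul [KS98, BK13].) If $\xi$ is Bernoulli with mean $f\in(0,1/2]$, then for all real $z$,*

$$\mathbb Ee^{z(\xi-f)}\le\exp\Big(\frac{(1-2f)z^2}{4\log((1-f)/f)}\Big),$$

*where the exponent is $z^2/8$ at $f=1/2$.*

*(ii) (Symmetrization and contraction [LT91, Lemma 6.3 and Theorem 4.12].) Let $(\chi_i,X_i)$, $i\le N$, be iid, with $\chi_i\in\{\pm1\}$ and $X_i$ bounded vectors. Let $\psi$ be 1-Lipschitz with $\psi(0)=0$, and put $F(u)=\frac1N\sum_i\chi_i\psi(\langle X_i,u\rangle)$. For convex nondecreasing $\Phi\ge0$,*

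$$\mathbb E\,\Phi\Big(\sup_{\|u\|=1}|F(u)-\mathbb EF(u)|\Big)\le\mathbb E\,\Phi\Big(4\Big\|\frac1N\sum_i\epsilon_iX_i\Big\|\Big).$$

*(iii) (Dvoretzky–Kiefer–Wolfowitz [Mas90].) The empirical distribution function of $R$ iid real variables is uniformly within $z$ of the true one, except with probability at most $2e^{-2Rz^2}$.*

**Proof Sketch.** The variance of a refined seed has a part within classes and a part between classes. Replication brings the first down to the Neyman level $\|s\|_1^2$. The second is small because an average of the unit vectors $x_S$ over a class of non-negligible probability is short. Classes of negligible probability are controlled by a first moment.

### A.2 Subsets of One Size

Part (c) below is a form of the level-one inequality [OD14] for subsets of fixed size.

**Lemma A.2.** *Let $S$ be a uniform $h$-set, defined on any probability space, and let $x=x_S$.*

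*(a) $\|x\|=1$, $\mathbb Ex=0$ and $\mathbb Exx^{\mathsf T}=I/D$.*

*(b) $\mathbb Ee^{\langle x,u\rangle}\le e^{\nu_h\|u\|^2/2}$ for all $u$, where $\nu_h=2/(\bar h\ell_h)$.*

*(c) Call an event $E$ **common** if $\mathbb P(E)\ge\bar hd/m^2$, and **rare** otherwise. For every unit vector $u$,*

$$\mathbb E[\langle x,u\rangle^2;E]\le\begin{cases}16\beta_h\mathbb P(E)&\text{if $E$ is common},\\ 40/m&\text{if $E$ is rare}.\end{cases}$$

*Proof.* (a) We have $\|Q^{\mathsf T}\mathbf 1_S\|^2=h-h^2/d=c_h^{-2}$. By symmetry, $\mathbb E\mathbf 1_S$ is a multiple of $\mathbf 1$, and $\mathbb E\mathbf 1_S\mathbf 1_S^{\mathsf T}$ is a combination of $I$ and $\mathbf 1\mathbf 1^{\mathsf T}$. So $\mathbb Ex=0$, and $\mathbb Exx^{\mathsf T}$ is a multiple of $I$ with trace one.

(b) Since $x_{S^c}=-x_S$, assume $f=h/d\le1/2$. Put $z=c_hQu$ and $\xi=\mathbf 1_S$, so that $\langle x,u\rangle=\sum_iz_i(\xi_i-f)$. Expand $\prod_{z_i\ge0}(1+(e^{2z_i}-1)\xi_i)$ and use $\mathbb P(I\subseteq S)\le f^{|I|}$ to get

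$$\mathbb E\prod_{z_i\ge0}e^{2z_i(\xi_i-f)}\le\prod_{z_i\ge0}\mathbb Ee^{2z_i(\xi_i-f)}.$$

The same argument applied to $S^c$ handles the indices with $z_i<0$. Because $-\log(1-f)\le2f\log(1/f)$, Theorem A.1(i) bounds each factor by $e^{z_i^2/\ell_h}$. Cauchy–Schwarz now gives $\mathbb Ee^{\langle x,u\rangle}\le e^{\|z\|^2/(2\ell_h)}$. Finally, $c_h^2\le2/\bar h$.

(c) Let $X=\langle x,u\rangle$, and let $g$ be an independent standard Gaussian. By (b),

$$\mathbb Ee^{X^2/(4\nu_h)}=\mathbb Ee^{gX/\sqrt{2\nu_h}}\le\mathbb Ee^{g^2/4}=\sqrt2.$$

For $p=\mathbb P(E)>0$, Jensen's inequality conditional on $E$ gives

$$\mathbb E[X^2;E]\le\frac{8p\log(e/p)}{\bar h\ell_h}.\tag{A.3}$$

At $p_0=\bar hd/m^2$ we have $\log(e/p_0)=\ell_h+2L-1\le2(\ell_h+L)$. Together with $X^2\le1$, this proves the common case.

The right side of (A.3) increases on $(0,1]$. For $p<p_0$ it is therefore at most

$$16(d/m^2)(1+L/\log2)\le40dL/m^2\le40/m,$$

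where the last step uses $L\le m/d$. ∎

### A.3 The Warm Start

Fix a profile $s$, let $a$ be as in (1.2), and put $\theta^\circ=Q^{\mathsf T}a$. Then $\operatorname{Var}_h(y_S-\langle x_S,\theta^\circ\rangle)\le s_h^2$. The next proof follows the small-ball approach [Men15].

**Lemma A.3.** *If $m\ge d+\log(1/\delta)$, then $\|\theta_0-\theta^\circ\|\le C\|s\|_1/\sqrt D$ with probability at least $1-\delta/3$.*

*Proof.* Let $N=C_0m$. For pair $i$, write $\Delta_i=x_S-x_{S'}$ and $e_i=y_S-y_{S'}-\langle\Delta_i,\theta^\circ\rangle$. At least $D/2$ sizes have $\bar h\ge d/4$, so $\mathbb E|e_i|\le3\|s\|_1/D$.

Put $\zeta=3\cdot10^5\|s\|_1/D$. Let $\chi_i=1$ if $|e_i|\le\zeta$, and $\chi_i=-1$ otherwise. Then $\mathbb P(\chi_i=-1)\le10^{-5}$. Define $F(u)=\frac1N\sum_i\chi_i|\langle\Delta_i,u\rangle|$.

The sizes used have $\nu_h\le12/D$. For unit $u$ and $X=\langle x_S,u\rangle$, integrating the tail bound from Lemma A.2(b) gives $\mathbb EX^4\le16(12/D)^2$. By Jensen's and Hölder's inequalities,

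$$\mathbb E|\langle\Delta_i,u\rangle|\ge\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac1{48\sqrt D}.$$

Since $\mathbb E\langle\Delta_i,u\rangle^2=2/D$, Cauchy–Schwarz gives

$$\mathbb EF(u)\ge\frac1{48\sqrt D}-2\sqrt{\frac{2\cdot10^{-5}}D}\ge\frac1{100\sqrt D}.$$

The unit sphere has a $1/2$-net of size at most $5^D$. Using this net and Lemma A.2(b), for $z>0$,

$$\mathbb E\exp\Big(4z\Big\|\frac1N\sum_i\epsilon_i\Delta_i\Big\|\Big)\le5^De^{768z^2/(ND)}.$$

By Theorem A.1(ii) and a Chernoff bound, $\sup_{\|u\|=1}|F-\mathbb EF|\le1/(200\sqrt D)$ except with probability $5^De^{-cN}\le\delta/3$. On this event, $F(u)\ge\|u\|/(200\sqrt D)$ for all $u$.

For every real $z$ we have $|e_i-z|-|e_i|\ge\chi_i|z|-2\zeta$. The optimality of $\theta_0$ therefore gives $0\ge F(\theta_0-\theta^\circ)-2\zeta$. Hence $\|\theta_0-\theta^\circ\|\le400\zeta\sqrt D$. ∎

From now on, condition on a $\theta_0$ satisfying Lemma A.3. Let $\omega_h^2=\mathbb Ew^2$ for a draw at size $h$, and put

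$$\mu=\theta^*-\theta_0,\qquad W=\sum_h\beta_h\omega_h^2/q_h.$$

By Lemma A.2(a), a draw at size $h$ has $\mathbb E[wx]=\mathbb E_h[y_Sx_S]-\theta_0/D$. So a seed has $\mathbb E[wx/q_h]=\mu$. Also,

$$\omega_h\le\sqrt2\big(s_h+\|\theta_0-\theta^\circ\|/\sqrt D\big)\le C(s_h+\|s\|_1/D).$$

Combining this with (A.2) and $\|s\|_1^2\le\min\{D\|s\|^2,\gamma_{\mathcal P}(s)\}$ gives

$$\|\omega\|_1\le C\|s\|_1,\qquad W\le C\min\{\Lambda\|s\|^2,\gamma_{\mathcal P}(s)\}.\tag{A.4}$$

If $\omega=0$, then $\mu$ and all reports are zero, and the output is exact. We assume $\omega\ne0$.

### A.4 Refinement

Given $h$ and the streams, let $P_k$ be the probability that a fresh draw has class $k$, and let $V_k=\mathbb E[w^2;\text{class }k]$. These are functions of the streams, and $\sum_kV_k=\omega_h^2$.

**Lemma A.4.** *Condition on $h$, and put $\rho=\omega_h/b$. Refinement uses at most $20\rho$ extra draws in expectation. Moreover,*

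$$\mathbb E\sum_k2^{-k}V_k\le18b\omega_h,\qquad\mathbb E\sum_k\sqrt{V_k}\le13\omega_h.$$

*Proof.* Let $\pi_k=\mathbb P(T_k<\infty)$. A union bound gives $\pi_k\le\sum_{i\ge1}\mathbb P(w^2>4^kb^2i)\le\rho^24^{-k}$. Hence

$$\Sigma:=\sum_{k\ge0}2^k\pi_k\le\sum_{k\ge0}\min\{2^k,\rho^22^{-k}\}\le4\rho.\tag{A.5}$$

A fresh draw $w$ is independent of the streams and has the law of their entries. This gives the key identity

$$\mathbb E\operatorname{cost}_k(w)=\sum_{i\ge1}\mathbb P(T_k\ge i)\,\mathbb P(w^2>4^kb^2i)=\sum_{i\ge1}\mathbb P(T_k=i)=\pi_k.\tag{A.6}$$

**Cost.** By (A.6), classifying the seed takes at most $\sum_k\pi_k\le\Sigma$ draws in expectation.

Now condition on the streams. Class $k\ge1$ is empty unless $T_{k-1}<\infty$. If $P_k>0$, the seed has class $k$ with probability $P_k$. Replication then examines $(2^k-1)/P_k$ fresh draws on average, each at cost at most $1+\operatorname{cost}_k(w)$. By Wald's identity, class $k$ contributes at most

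$$2^k\,\mathbf 1\{T_{k-1}<\infty\}\big(1+\mathbb E[\operatorname{cost}_k(w)\mid T_k]\big).$$

As $T_{k-1}$ and $T_k$ are independent, this has mean at most $2^{k+1}\pi_{k-1}$. The total cost is at most $\Sigma+4\Sigma\le20\rho$.

**Moments.** If $w^2\le A_k$, then $w^2\le4^kb^2(1+\operatorname{cost}_k(w))$ by (2.2). So $U_k=\mathbb E[w^2;w^2\le A_k\mid T_k]$ has mean at most $2\cdot4^kb^2$.

For $k\ge1$ we have $V_k\le\mathbf 1\{T_{k-1}<\infty\}U_k$. Independence and Jensen's inequality give

$$\mathbb EV_k\le2\cdot4^kb^2\pi_{k-1},\qquad\mathbb E\sqrt{V_k}\le\sqrt2\,2^kb\,\pi_{k-1}.$$

By (A.5), these classes contribute at most $16b\omega_h$ to the first sum and $8\sqrt2\,\omega_h$ to the second. For class zero, $\mathbb EV_0\le\min\{\omega_h^2,2b^2\}\le\sqrt2\,b\omega_h$ and $\sqrt{V_0}\le\omega_h$. ∎

Averaging over $h\sim q$ shows that one refinement at scale $t$ uses at most $20t\|\omega\|_1$ extra draws in expectation.

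**Lemma A.5.** *Let $Z$ be the result of refining a seed at scale $t\ge1/\|\omega\|_1$. Then $\mathbb EZ=\mu$, and:*

*(a) $Z=Z'+Z''$, where $\mathbb E\|Z'\|^2\le18\|\omega\|_1^2+16W$ and $\mathbb E\|Z''\|\le13\sqrt{40/m}\,\|\omega\|_1$.*

*(b) For each unit $u$, $\langle Z,u\rangle=z'+z''$, where $\mathbb E(z')^2\le16W$ and $\mathbb E|z''|\le\sqrt{40/m}\,\|\omega\|_1$.*

*Proof.* Given $h$, the streams and $K$, the $2^K$ averaged draws are iid, and one of them is the seed. So the average of any function of $(h,w,x)$ over these draws has the same expectation as that function of the seed. In particular, $\mathbb EZ=\mu$.

(a) Condition on $h$ and the streams. For each class with $P_k>0$, let $M_k=\mathbb E[wx\mid\text{class }k]$. Cauchy–Schwarz gives

$$P_k^2\|M_k\|^2\le V_k\sup_{\|u\|=1}\mathbb E[\langle x,u\rangle^2;\text{class }k].$$

By Lemma A.2(c), common classes have $P_k\|M_k\|^2\le16\beta_hV_k$, and rare classes have $P_k\|M_k\|\le\sqrt{40V_k/m}$.

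Let $Z''=M_K/q_h$ if class $K$ is rare, and $Z''=0$ otherwise. The bound on $\mathbb E\|Z''\|$ follows from the second sum in Lemma A.4. For $Z'=Z-Z''$, splitting into variance and squared mean within each class gives

$$\mathbb E\big[\|q_hZ'\|^2\mid h,\text{streams}\big]\le\sum_k2^{-k}V_k+\sum_{k\text{ common}}P_k\|M_k\|^2.$$

Averaged over the streams, this is at most $18q_h\omega_h/t+16\beta_h\omega_h^2$. Dividing by $q_h^2$ and averaging over $h\sim q$ gives $\mathbb E\|Z'\|^2\le18\|\omega\|_1/t+16W$.

(b) At size $h$, the event $E=\{\langle x,u\rangle^2>16\beta_h\}$ is rare, since otherwise it would violate Lemma A.2(c). Let $z'$ and $z''$ be the averages of $w\langle x,u\rangle\mathbf 1_{E^c}/q_h$ and $w\langle x,u\rangle\mathbf 1_E/q_h$ over the $2^K$ draws.

By Jensen's inequality and the first paragraph, it suffices to bound the moments for the seed alone. The first function has second moment at most $16W$. By Cauchy–Schwarz, the second has absolute mean at most $\sum_h\omega_h\sqrt{40/m}$. ∎

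### A.5 Proof of Theorem 2.1

Each draw takes two evaluations. The total is at most $2+2C_0m+4R\cdot1601n=O(m)$, since $nR\le m+R$.

**Calibration.** Let $j_*=\lceil-\log_2\|\omega\|_1\rceil$. By Lemma A.4, each block has

$$\mathbb E\sum_{i\le j_*}X(i)\le20n\|\omega\|_12^{j_*+1}\le80n.$$

So $\mathbb P(J<j_*)\le1/20$.

Apply Theorem A.1(iii) to the reaches in each of the two groups of blocks, after embedding $\mathbb Z\cup\{\infty\}$ increasingly into $\mathbb R$. Except with probability $4e^{-R/128}$, both empirical distribution functions are within $1/16$ of the true one. Then $\hat J\ge j_*$, because $1/20+1/16<1/8$. Also, fewer than $R/8$ calibration blocks have reach below $\hat J$, so fewer than $R/4$ estimation blocks do.

Let $j=\hat J$ if $j_*\le\hat J<\infty$, and $j=j_*$ otherwise. Write $Y_i=Y_i(j)$ for the estimation blocks, whether or not the algorithm computes it. On the event above, $\tilde Y_i\ne Y_i$ for fewer than $R/4$ indices. This includes the case $\hat J=\infty$, since blocks of infinite reach have $Y_i=0$.

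**Concentration.** We follow the method of [LM19]. Condition on the calibration blocks. Then $j\ge j_*$ is fixed, and the $Y_i$ are iid means of $n$ independent refined seeds. Put $r_0=\sqrt{(\|\omega\|_1^2+RW)/m}$.

In each decomposition of Lemma A.5, center both parts. Bound the first part by its variance and the second by the triangle inequality. For an absolute constant $C_2$ and every unit $u$, this gives

$$\mathbb E|\langle Y_i-\mu,u\rangle|\le\sqrt{16W/n}+2\sqrt{40/m}\,\|\omega\|_1\le C_2r_0,$$

$$\mathbb E\Big\|\frac1R\sum_i\epsilon_i(Y_i-\mu)\Big\|\le\sqrt{\frac{18\|\omega\|_1^2+16W}{nR}}+26\sqrt{40/m}\,\|\omega\|_1\le C_2r_0.$$

Let $r=40C_2r_0$ and

$$\Psi=\sup_{\|u\|=1}\frac1R\sum_i\min\{|\langle Y_i-\mu,u\rangle|,r\}.$$

Theorem A.1(ii) gives $\mathbb E\Psi\le5C_2r_0=r/8$. Changing one block changes $\Psi$ by at most $r/R$, so the bounded differences inequality gives $\mathbb P(\Psi\ge r/4)\le e^{-R/32}$. When $\Psi<r/4$ and calibration succeeds,

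$$\#\{i:\langle\tilde Y_i-\mu,u\rangle>r\}<R/2\qquad\text{for every unit }u.\tag{A.7}$$

**Aggregation.** The convex hull of any $R/2$ or more reports is within distance $r$ of $\mu$. Otherwise, the direction from $\mu$ to the nearest point of the hull would violate (A.7). By optimality, each such hull is also within distance $r$ of $\hat\mu$.

If $\hat\mu\ne\mu$, take $u=(\hat\mu-\mu)/\|\hat\mu-\mu\|$ and $I=\{i:\langle\tilde Y_i-\mu,u\rangle\le r\}$. Then $|I|>R/2$, and the corresponding hull lies in $\{z:\langle z-\mu,u\rangle\le r\}$. Therefore

$$\|\hat\phi-\phi^*\|=\|\hat\mu-\mu\|\le2r.$$

The total failure probability is at most $\delta/3+4e^{-R/128}+e^{-R/32}\le\delta$ for large $C_1$. Substituting (A.4) into $r$ proves the theorem. ∎

## B Adversarial Examples

This appendix proves Theorem 2.2. All games below have $v(\emptyset)=v([d])=0$, and their profiles are certified by $a=0$. Write $N_h=\binom dh$.

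### B.1 A Known Profile

*Proof of Theorem 2.2(a).* Assume $s\ne0$. Take $\theta\sim\mathcal N(0,(D/m)I_D)$ and independent standard Gaussians $g_S$. Define the game by

$$y_S=s_{|S|}\big(\langle x_S,\theta\rangle+g_S\big)/10.$$

By Markov's inequality, $\|\theta\|^2/D\le25$ with probability at least $0.96$. By Chebyshev's inequality, $\mathbb E_hg_S^2\le25$ for all $h$, except with probability $\sum_h2/(576N_h)<0.01$. So $s$ is a profile with probability at least $0.95$.

Fix the algorithm's coins and condition on its transcript. Let $\mathcal T$ consist of the queried sets with $s_{|S|}>0$. Each query is determined by the earlier answers, so adaptivity does not change the likelihood. Thus $\theta$ is conditionally Gaussian with precision matrix

$$\frac mDI+\sum_{S\in\mathcal T}x_Sx_S^{\mathsf T},$$

whose trace is at most $2m$. At least $k=\lceil D/2\rceil$ of its principal directions therefore have variance at least $\sigma^2=D/(4m)$.

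The $g_S$ with $S\notin\mathcal T$ remain independent of $\theta$, and we condition on them too. By (2.1), $\theta^*$ is now a fixed vector plus $G\theta$, where

$$G=\sum_h\frac{s_h}{10N_h}\sum_{|S|=h,\,S\notin\mathcal T}x_Sx_S^{\mathsf T}\succeq\sum_h\frac{s_h}{10}\Big(\frac1D-\frac m{N_h}\Big)I\succeq\frac{\|s\|_1}{20D}I.$$

So the error is at least $\frac{\|s\|_1}{20D}\|\theta-z\|$ for some fixed vector $z$.

A Gaussian $X$ with any mean and variance at least $\sigma^2$ satisfies $\mathbb Ee^{-X^2/(2\tau\sigma^2)}\le\sqrt\tau$ for $\tau>0$. With $\tau=10^{-3}$, Markov's inequality gives

$$\mathbb P\big(\|\theta-z\|^2\le\tau k\sigma^2\big)\le(e\tau)^{k/2}\le0.06.$$

Hence, with probability at least $0.89$, the game has profile $s$ and the squared error is at least $c\|s\|_1^2/m$. Averaging yields a fixed game with the required property. ∎

### B.2 An Unknown Profile

*Proof of Theorem 2.2(b).* We hide a small family of subsets that share a few features. Let $\mathcal H=\{h:\sqrt d\le h\le d/2\}$, and for $h\in\mathcal H$ put

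$$k_h=1+\Big\lfloor\frac L{6\ell_h}\Big\rfloor,\qquad\Lambda'=\sum_{h\in\mathcal H}\frac{k_h}h,\qquad\tau_h=\frac{k_h}{h\Lambda'},\qquad f_h=\frac{\log(1/\delta)}{8m\tau_h}.$$

By (A.1), $\Lambda'=\Theta(\Lambda)$. Let $N_h'$ be the number of $h$-sets containing a given $k_h$-set, and let $F_h=\lfloor f_hN_h\rfloor$.

**Counting.** Since $L\le\log m\le h$, we have $k_h-1\le h/2$. Therefore

$$\frac{N_h'}{N_h}=\prod_{i=0}^{k_h-1}\frac{h-i}{d-i}\ge\frac hd\Big(\frac h{2d}\Big)^{k_h-1}\ge\frac hde^{-2\ell_h(k_h-1)}\ge\frac hde^{-L/3}.$$

The lower bound on $m$ gives $\Lambda'\log(1/\delta)\le CL\log^2(d/\delta)\le CL\sqrt{m/d}$. It also forces $L$ to be large when $d_0$ is large. Thus

$$8f_h\le\frac hd\cdot\frac{\Lambda'\log(1/\delta)}{m/d}\le\frac hd\,CLe^{-L/2}\le\frac hde^{-L/3},$$

and so $8f_hN_h\le N_h'$. We also have $f_h\ge1/(8m)$ and $N_h\ge2^h\ge m^3$. Together these give

$$f_hN_h/2\le F_h\le N_h'/8,\qquad N_h'\ge2m.$$

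**The game.** Choose $h$ with probability $\tau_h$, then a uniform $k_h$-set $T$, and then a uniform family $\mathcal F$ of $F_h$ distinct $h$-sets containing $T$. Set $y_S=\sqrt{N_h/F_h}$ on $\mathcal F$, and $v=0$ elsewhere. The $h$-th standard basis vector is a profile of this game.

By (2.1), each $i\in T$ has $\phi_i^*=\sqrt{F_h/N_h}\,c_h(1-h/d)$. Since $c_h^2(1-h/d)^2\ge1/(2h)$,

$$\|\phi^*\|^2\ge\frac{k_hf_h}{4h}=\frac{\Lambda'\log(1/\delta)}{32m}.\tag{B.1}$$

**Missing the family.** Fix coins for which the algorithm returns $0$ on the zero game, and consider the distinct sets queried in that run. Let $m_h$ of them have size $h$, and let $z$ of those contain $T$. Given $h$ and $T$, the probability that none lies in $\mathcal F$ is

$$\prod_{i=0}^{z-1}\Big(1-\frac{F_h}{N_h'-i}\Big)\ge\Big(1-\frac{2F_h}{N_h'}\Big)^z\ge\exp\Big(-\frac{4zF_h}{N_h'}\Big).$$

We have $\mathbb E[z\mid h]=m_hN_h'/N_h$, so

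$$\mathbb E[4zF_h/N_h']\le4\sum_{h\in\mathcal H}\tau_hm_hf_h\le\tfrac12\log(1/\delta).$$

By Jensen's inequality, all these queries miss $\mathcal F$ with probability at least $\sqrt\delta$. In that case the algorithm behaves as it does on the zero game and returns $0$.

Over the coins and the game, the output is $0$ with probability at least $\sqrt\delta/2>\delta$. The same is then true for some fixed game, and (B.1) bounds the error on it. ∎

*Proof of Theorem 2.2(c).* The assumed guarantee with $s=0$ shows that part (b) applies. Hence $A+B\ge c\Lambda\log(1/\delta)$.

Next apply part (a) to the indicator vector of $\mathcal H$, which is allowed because $N_h\ge m^3\ge2dm$. Since $|\mathcal H|\ge d/4$, we get $A+4B/d\ge c$.

Finally, every $s$ satisfies $\|s\|^2\le\|s\|_1^2\le d\|s\|^2$, so

$$A\|s\|_1^2+B\|s\|^2\ge\max\big\{(A+B/d)\|s\|_1^2,\ (A+B)\|s\|^2\big\}.$$

The claim follows after adjusting $c$. ∎
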